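# What Fresh Options Teach for Free: Sharp Regret Exponents for Multi-Episode Group Decision-Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a fair group coordinator learns merely because its options are redrawn in every episode. In the minimax-divergence model of Anonymous (2027), let the option features be independent draws from an arbitrary unknown bounded distribution on $\mathbb R^d$. For any fixed agenda other than a single two-way choice, we prove that the minimax regret over $E\ge d\ge3$ episodes of $T$ rounds is

$$\tilde\Theta\Big(d\,(ET/d)^{\frac{2K-2}{3K-2}}+d\,(E/d)^{\frac{2K-2}{3K}}\,T^{2/3}\Big),$$

where $K$ is the *smallest* number of options in any decision. For short episodes the exponents are $1/2,\,4/7,\,3/5,\dots$, so adding one binary decision to an agenda can make it polynomially easier to learn. The upper bound assumes no excitation, density, symmetry or warm start. We also show that the gain from fresh options disappears once a menu holds logarithmically many of them, and that LCB-minimax misses the optimal rate by a polynomial factor.

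## 1 Introduction

A classical way to choose a compromise is to minimize the largest shortfall of any participant from their own favorite outcome (Yu, 1973). Anonymous (2027) study how to learn such compromises. A fixed group meets over many episodes, each episode brings new options for several decisions, and the coordinator observes noisy utilities of the plans it plays. Their regret guarantee is conditional on the played plans exciting all relevant feature directions.

The condition matters because of an unusual feature of the objective. To rank two reasonable compromises, the coordinator must know how much someone likes their favorite option, even if the group would never select it. Playing that option is informative but unfair. One might hope that the turnover of options supplies this information at no cost. We ask how much of it turnover supplies when nothing is assumed about the option distribution.

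A heuristic suggests the answer. Suppose a divisive kind of option has frequency $p$, and there are $n$ one-round episodes. Such options affect the compromise about $np$ times. They are played for free only when *all* $K$ options of some decision are divisive, which happens about $np^K$ times. With $s$ samples their value is known to accuracy $s^{-1/2}$, so the coordinator would be willing to pay for $s\approx(np)^{2/3}$ samples. Free supply meets this demand at $p=n^{-1/(3K-2)}$, where the regret is $n^{(2K-2)/(3K-2)}$. We prove that no distribution is worse.

Our contributions are as follows.

- *A sharp hierarchy of rates.* Theorem 1 determines the minimax regret jointly in $E$, $T$ and $d$, up to logarithms. The main tool is a dimension-free inequality (Lemma 1) that limits how well any choice of plan can avoid a feature direction, even by cancellation between decisions.
- *Collapse on large menus.* The constant in Theorem 1 grows exponentially with the number of decisions, and Theorem 2 shows that it must. With $O(\log n)$ binary decisions, the fair plan can cancel a feature present in every option, and the exponent rises from $1/2$ to $2/3$.
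- *A separation from LCB-minimax.* Theorem 3 shows that the coordinator of Anonymous (2027) can incur regret $\Omega(TE^{1-1/K})$. With three options and fixed $T$, this is $E^{2/3}$, against the optimal $E^{4/7}$.

## 2 Related Work

The closest work is Anonymous (2027), whose protocol and objective we adopt. In the realizable case they obtain $\tilde O(\sqrt{ET})$ regret, provided that excitation and contraction of alternating minimization hold along the coordinator's trajectory. We make no assumption about the trajectory and prove matching lower bounds.

Other fair bandit problems also depend on actions that are costly to play. Manupriya et al. (2025) guarantee each agent a fraction of their best mean reward, with $\tilde O(n^{1/2})$ welfare regret and $\tilde O(n^{3/4})$ fairness regret. Sharma et al. (2026) prove an $\Omega(n^{2/3})$ bound for Shapley-value fairness, and Ahmed & Ghasemi (2026) exploit a similar obstruction in multi-user dueling bandits. Their action sets are fixed, whereas our question concerns the effect of redrawing them.

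Costly information is the subject of partial monitoring. Finite games have rates $0$, $n^{1/2}$, $n^{2/3}$ or $n$ (Bartók et al., 2014). Kirschner et al. (2020) treat linear and contextual games and note that one context can supply information for another. Their contextual bounds have exponents $1/2$ and $2/3$, with distribution-dependent constants. Lattimore (2022) constructs games with other exponents, including $4/7$. Our exponents have a different origin: they are worst cases over option distributions, and the hardest distribution depends on the horizon.

Free exploration is well studied under covariate diversity (Bastani et al., 2021), Gaussian smoothing (Kannan et al., 2018) and approximate symmetry (Oh et al., 2021). We use only that the options are independent and identically distributed.

Several proof devices are borrowed. These are the log-determinant potential (Abbasi-Yadkori et al., 2011), data splitting for dimension-free confidence widths (Auer, 2002; Chu et al., 2011), and the comparison of a fresh context with past ones by monotonicity (Zanette et al., 2021). That optimism can neglect informative suboptimal actions was shown for linear bandits by Lattimore & Szepesvári (2017).

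## 3 Methods: A Two-Buffer Coordinator

### 3.1 Setting

There are $N$ participants and $E$ episodes of $T$ rounds, and $n:=ET$. The *agenda* consists of $J$ decisions, the $j$-th having $K_j\ge2$ options. Put

$$K:=\min_jK_j,\qquad m:=\sum_jK_j .$$

Each episode begins by revealing a *menu* of $m$ features $h_{jk}\in\mathbb R^d$, drawn independently from a distribution $\nu$. A plan $x$ selects an option $x_j$ in each decision. Its feature, utilities and worst divergence are

$$H(x)=\sum_jh_{jx_j},\qquad U_i(x)=\theta_i^\top H(x),\qquad \Phi(x)=\max_iD_i(x),$$

where $D_i(x)=\max_zU_i(z)-U_i(x)$. This is the realizable bilinear model of Anonymous (2027), with $\theta_i=W^{\star\top}\phi_i$ and any latent rank.

After playing $x_t$, the coordinator observes $U_i(x_t)+\eta_{i,t}$ for every $i$. Its regret is

$$R:=\mathbb E\sum_{t=1}^n\Big(\Phi(x_t)-\min_x\Phi(x)\Big),$$

with $\Phi$ evaluated on the current menu. An *instance* is a choice of $\nu$ and $(\theta_i)$ satisfying the normalizations in Appendix B.1. Throughout, $c$ and $C$ denote positive absolute constants.

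For $E\ge d$, define

$$M:=\max\Big\{(n/d)^{\frac{2K-2}{3K-2}},\ \big((E/d)^{1-1/K}\,T\big)^{2/3}\Big\}\in[1,n/d].\tag{1}$$

### 3.2 Coordinator

The coordinator keeps two estimators. The *paid* estimator uses deliberate probes to reach accuracy about $\epsilon=M^{-1/2}$ on the current menu. The *free* estimator uses whatever was played in the preceding block of episodes. Each comparison between options is made with whichever estimator is more precise for it.

For a buffer of observations, the Gram matrix is $V=I/d+\sum_sH_sH_s^\top$. The ridge estimate is $\hat\theta_i^V=V^{-1}\sum_sH_s\tilde U_{i,s}$, where $\tilde U_{i,s}$ is the observed feedback. Let $\mathcal P$ consist of the plan $(1,\dots,1)$ and the plans differing from it in one decision. Write $g_{jk}:=h_{jk}-h_{j1}$. Ties are broken in a fixed order.

**Algorithm 1: Two-buffer coordinator**

Start with empty paid, free and staging buffers. Let $A$ and $B$ denote the current Gram matrices of the paid and free buffers. At the start of episodes $2,4,8,\dots$, replace the free buffer by the staging buffer and empty the latter. In each round:

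1. *Probe.* If $\max_{x\in\mathcal P}\|H(x)\|_{A^{-1}}>\epsilon$, play a maximizer.
2. *Otherwise, compromise.* For each $(j,k)$, choose $V\in\{A,B\}$ minimizing $\|g_{jk}\|_{V^{-1}}$ and set $\hat u_{ijk}=g_{jk}^\top\hat\theta_i^V$. Play a minimizer of
$$\hat\Phi(x)=\max_i\sum_j\big(\max_k\hat u_{ijk}-\hat u_{ijx_j}\big).$$
3. *Store.* Toss a fair coin. On heads, add the observation to the staging buffer. On tails, add it to the paid buffer if the round was a probe, and discard it otherwise.

Like the theoretical coordinator of Anonymous (2027), step 2 optimizes exactly over plans.

**Theorem 1.** *Let $E\ge d$ and $L:=\log(2nNm)$.*

*(a) On every instance, Algorithm 1 satisfies*
$$R\le C\,m\,2^{m/K}L^2\cdot dM .$$

*(b) If $N\ge2$, $d\ge3$ and $m\ge3$, then every coordinator, even one that knows $\nu$, has*
$$R\ge c\,m^{-5}\cdot dM$$
*on some instance of latent rank two.*

The condition $m\ge3$ excludes only a lone binary decision. The two terms of (1) cross at $T=(E/d)^{2-2/K}$.

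**Table 1.** Minimax regret for a fixed agenda, up to logarithms.

| $K$ | Short episodes | Long episodes | Crossover $T$ |
|---|---|---|---|
| 2 | $d^{1/2}n^{1/2}$ | $d^{2/3}E^{1/3}T^{2/3}$ | $E/d$ |
| 3 | $d^{3/7}n^{4/7}$ | $d^{5/9}E^{4/9}T^{2/3}$ | $(E/d)^{4/3}$ |
| 4 | $d^{2/5}n^{3/5}$ | $d^{1/2}E^{1/2}T^{2/3}$ | $(E/d)^{3/2}$ |

For example, at $T=1$ a single three-way decision has exponent $4/7$. Appending a binary decision lowers the exponent to $1/2$, although it doubles the number of plans. The hierarchy requires a group: with one participant the problem is a linear contextual bandit, whose exponent is $1/2$ for every fixed agenda (Chu et al., 2011).

## 4 Hardness Results

### 4.1 Large menus

When all decisions have $K$ options, the factor $2^{m/K}$ in Theorem 1 equals $2^J$. It accounts for the possibility that the chosen options cancel each other in some direction. The next result shows that fairness itself can demand such cancellation.

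**Theorem 2.** *Let $J$ be even, let all $K_j$ equal $K$, and suppose $m\ge C\log(2n)$. There is a family of instances with a common known $\nu$, with $d=O(m^5)$ and $\log N\le m^2$, on which every coordinator has worst-case regret*
$$R\ge c\,n^{2/3}/m^3 .$$

Fix $K$, and take $T=1$ and $J=\Theta(\log n)$. Then $d$ and $\log N$ are polylogarithmic in $n$, yet the exponent is $2/3$. Hence $2^J$ cannot be replaced by $2^{o(J)}$ in Theorem 1(a).

In this construction, one coordinate equals $\pm1/\sqrt2$ on every option. The same coordinate of the optimal plan is exactly zero, except with probability exponentially small in $m$. Thus a direction can have constant variance among the options and receive almost no excitation from fair play.

### 4.2 LCB-minimax

The coordinator of Anonymous (2027) plays randomly for $T_0$ rounds and then minimizes the score

$$S(x)=\max_i\big[\max_z\underline U_i(z)-\overline U_i(x)\big].$$

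Here $\underline U_i$ and $\overline U_i$ are ridge confidence bounds with regularizer $\lambda$ and radius $\beta_t=\sqrt{2\log(Nt+1)+r\log(1+t)}$, where $r$ is the latent rank. We take $J=1$ and $r=d$. Their plan search is then exact, and their learned matrix $\hat W$ is orthogonal and does not affect the score. This isolates the exploration rule.

**Theorem 3.** *Let $J=1$, $K\ge3$ and $N=r=d=3$. There are $c_1,E_0>0$, depending only on $K,\lambda,T_0$, such that for all $E\ge E_0$ and $T\ge1$, LCB-minimax has*
$$R\ge c_1TE^{1-1/K}$$
*on some instance.*

For $K\ge3$, equation (1) gives $M\le(TE^{1-1/K})^{6/7}$, so the loss is polynomial for every episode length. This does not contradict the conditional theorem of Anonymous (2027), because the played design in our instance has no horizon-independent excitation constant.

## 5 Conclusions

Fresh options replace part of the exploration that a fair coordinator needs, and the narrowest decision on the agenda determines how much. For a fixed agenda with $m\ge3$, the rate $\tilde O(\sqrt{dn})$ is attainable over all option distributions when some decision is binary and $T\lesssim E/d$. Wider decisions and longer episodes give the larger rates in (1), and menus of logarithmic size can remove the benefit altogether.

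These are worst-case results under exact realizability and a common option distribution. They do not determine the exact dependence on $m$, or the possible gain from many participants sharing a small rank. Theorem 2 uses a growing rank, and we do not know whether exponential dependence on $J$ persists at fixed rank. We ran no experiments, and the upper bound is not informative at the scale of the simulations in Anonymous (2027), where $m=90$ and $n=160$.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Notation Glossary

| Symbol | Meaning |
|---|---|
| $J,K,m$ | number of decisions; fewest options in a decision; total options in a menu |
| $M,\epsilon$ | the quantity (1); the probe threshold $M^{-1/2}$ |
| $A,B$ | paid and free Gram matrices |
| $g_{jk}$ | the contrast $h_{jk}-h_{j1}$ |
| $L,\Gamma$ | $\log(2nNm)$; $d\log(1+nJ^2)$ |
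| $\bar R$ | regret averaged over a prior on instances |

## B Theory: Assumptions and Proofs

### B.1 Formal Assumptions

**(A1)** *Fresh options.* All option features, across decisions and episodes, are independent with law $\nu$.

**(A2)** *Normalization.* For all $i$, $\|\theta_i\|\le\sqrt d$. For $\nu$-almost every $h$, $\|h\|\le1$ and $|\theta_i^\top h|\le1$.

**(A3)** *Noise.* The $\eta_{i,t}$ are independent standard Gaussians, independent of the menus and of the coordinator's coins.

The upper bound also holds for independent $1$-sub-Gaussian noise, with the same proof.

### B.2 Proof of Theorem 1(a)

Each round has regret at most $2J$. Since $\|H(x)\|\le J$, the AM–GM inequality shows that every Gram matrix built from at most $n$ plans satisfies

$$\log\det(dV)\le\Gamma:=d\log(1+nJ^2)\le2dL.\tag{2}$$

**Lemma 1 (Unavoidable exposure).** *Fix $Q\succeq0$, and let $\mu:=\min_x\|H(x)\|_Q$ for a random menu. For all $s>0$,*

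$$\nu\big(\|h\|_Q>s\big)\le8\cdot2^{m/K}\big(\mathbb E\min\{1,\mu^2/s^2\}\big)^{1/K}.$$

*Proof.* Relabel the decisions so that $K_1=K$. First let $Y_{jk}$ be i.i.d. real variables, let $u>0$, and put $q=\mathbb P(|Y|>u)$. We claim that

$$\mathbb P\Big(\min_x\Big|\sum_jY_{jx_j}\Big|>u/2\Big)\ge2^{-m}q^K.\tag{3}$$

Changing signs if necessary, assume $\mathbb P(Y>u)\ge q/2$. There are two cases.

- Suppose $\mathbb P(Y\ge-u/(2J))\ge1/2$. With probability at least $(q/2)^K2^{-(m-K)}$, all entries of decision 1 exceed $u$ and all other entries are at least $-u/(2J)$. Every plan then has sum above $u/2$.
- Otherwise, with probability at least $2^{-m}$, all entries are below $-u/(2J)$. Every plan then has sum below $-u/2$.

This proves (3).

Now draw $\xi\sim\mathcal N(0,Q)$ independently of the menu. Put $p=\nu(\|h\|_Q>s)$ and $q_\xi=\nu(|\xi^\top h|>s/2)$. A standard Gaussian exceeds $1/2$ in absolute value with probability above $1/2$, so $\mathbb Eq_\xi\ge p/2$. Applying (3) given $\xi$, and then Jensen's inequality, yields

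$$\mathbb P\big(\min_x|\xi^\top H(x)|>s/4\big)\ge2^{-m}(p/2)^K.$$

Next condition on the menu, and apply Chebyshev's inequality to a plan attaining $\mu$. This bounds the same probability above by $16\,\mathbb E\min\{1,\mu^2/s^2\}$. Take $K$-th roots and use $16^{1/K}\le4$. □

**Lemma 2 (Coverage by arbitrary play).** *Let $B$ be the free Gram matrix in episode $e$, and let $h\sim\nu$ be independent of it. For all $s>0$,*

$$\mathbb P\big(\|h\|_{B^{-1}}>s\big)\le32\cdot2^{m/K}(\Gamma/e)^{1/K}\big(1+(Ts^2)^{-1/K}\big).$$

*Proof.* For $e=1$ the right side exceeds one. Otherwise $B$ was built over a block of $l>e/4$ episodes. Let $I/d=V_0\preceq\dots\preceq V_l=B$ be the staging matrices at the episode boundaries of that block.

For a fresh menu, write $\mu_V=\min_x\|H(x)\|_{V^{-1}}$ and $f(V)=\mathbb E\log(1+T\mu_V^2)$. The function $f$ is nonincreasing in the positive semidefinite order.

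Suppose the $v$-th episode of the block has $\tau$ heads. Every plan played in it has $V_{v-1}^{-1}$-norm at least $\mu_{V_{v-1}}$, evaluated on that episode's menu. Using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, and then concavity,

$$\log\frac{\det V_v}{\det V_{v-1}}\ge\log\big(1+\tau\mu_{V_{v-1}}^2\big)\ge\frac\tau T\log\big(1+T\mu_{V_{v-1}}^2\big).$$

The count $\tau$, the menu and $V_{v-1}$ are independent, and $\mathbb E\tau=T/2$. Summing and using (2),

$$\Gamma\ge\frac12\sum_{v=1}^l\mathbb Ef(V_{v-1})\ge\frac l2\,\mathbb Ef(B).$$

Since $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$, we get $\mathbb E\min\{1,T\mu_B^2\}\le16\Gamma/e$. Therefore

$$\mathbb E\min\{1,\mu_B^2/s^2\}\le\frac{16\Gamma}e\max\Big\{1,\frac1{Ts^2}\Big\}.$$

Apply Lemma 1 conditionally on $B$, and then Jensen's inequality to the $K$-th root. □

**Lemma 3 (Concentration).** *Let $\beta:=1+\sqrt{2\log(4n^2Nm)}$. With probability at least $1-1/n$, in every round, for all $i,j,k$ and both $V\in\{A,B\}$,*

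$$|g_{jk}^\top(\hat\theta_i^V-\theta_i)|\le\beta\|g_{jk}\|_{V^{-1}}.$$

*Proof.* The timing and choice of probes depend only on the menus and coins. Given these, the paid design is fixed and its noise is independent.

For the free buffer, condition on all menus, all coins, and all noise except that of the heads rounds in the block that produced it. The algorithm does not consult those observations during the block. So this design is also fixed, and its noise is independent.

In both cases $g=g_{jk}$ is fixed by the conditioning, and

$$g^\top(\hat\theta_i^V-\theta_i)=\sum_s(g^\top V^{-1}H_s)\eta_{i,s}-d^{-1}g^\top V^{-1}\theta_i.$$

The sum is a centered Gaussian of variance at most $\|g\|_{V^{-1}}^2$. The last term has magnitude at most $\|g\|_{V^{-1}}$, because $V\succeq I/d$ and $\|\theta_i\|\le\sqrt d$. A union bound over at most $2nNm$ inequalities finishes the proof. □

**Probe rounds.** Each probe stored in the paid buffer multiplies $\det A$ by more than $1+\epsilon^2\ge\exp(\epsilon^2/2)$. By (2), at most $2\Gamma M$ probes are stored there. Each probe is stored there with probability $1/2$, so the expected number of probes is at most $4\Gamma M$. They contribute at most $8J\Gamma M$ to the regret. The failure event of Lemma 3 contributes at most $2J$.

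**Compromise rounds.** Each $g_{jk}$ is the difference of the features of two plans in $\mathcal P$, so $\|g_{jk}\|_{A^{-1}}\le2\epsilon$ in these rounds. On the event of Lemma 3,

$$|\hat u_{ijk}-\theta_i^\top g_{jk}|\le\beta\min\{2\epsilon,\|g_{jk}\|_{B^{-1}}\}\le\beta\sum_{k'}\min\{2\epsilon,\|h_{jk'}\|_{B^{-1}}\}.$$

Since $D_i(x)=\sum_j(\max_k\theta_i^\top g_{jk}-\theta_i^\top g_{jx_j})$, the regret of the round is at most

$$2\max_x|\hat\Phi(x)-\Phi(x)|\le4\beta\sum_{j,k}\min\{2\epsilon,\|h_{jk}\|_{B^{-1}}\}.\tag{4}$$

The current menu is independent of $B$. Because $K\ge2$ and $1/n\le\epsilon\le1$,

$$\int_{1/n}^{2\epsilon}s^{-2/K}\,ds\le(2\epsilon)^{1-2/K}\log(2n).$$

Integrating the tail bound of Lemma 2 therefore gives, in episode $e$,

$$\mathbb E\min\{2\epsilon,\|h\|_{B^{-1}}\}\le\frac1n+64\cdot2^{m/K}L\,(\Gamma/e)^{1/K}\big(\epsilon+T^{-1/K}\epsilon^{1-2/K}\big).$$

**Combining.** Sum (4) over all rounds, using $\sum_{e\le E}e^{-1/K}\le2E^{1-1/K}$, $\beta\le C\sqrt L$ and $\Gamma^{1/K}\le d^{1/K}\sqrt{2L}$. The compromise rounds contribute at most

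$$4\beta m+Cm2^{m/K}L^2d\Big[(E/d)^{1-1/K}TM^{-1/2}+(n/d)^{1-1/K}M^{1/K-1/2}\Big].$$

By (1), $(E/d)^{1-1/K}T\le M^{3/2}$ and $(n/d)^{1-1/K}\le M^{3/2-1/K}$. The bracket is thus at most $2M$. Adding the probe and failure terms proves part (a). □

### B.3 Proof of Theorem 1(b)

We use Assouad's method. We condition on the menus, so that learning within an episode is accounted for.

**Construction.** Put $d'=d-2\ge d/3$, and name the standard basis vectors $a,b,z_1,\dots,z_{d'}$. Call the $z_\ell$ *rare*. Set

$$\delta=\frac1{6J},\qquad\Delta=\frac\delta{\sqrt M},\qquad q=\Big(\frac dE\max\{1,M/T\}\Big)^{1/K},\qquad c_0=\frac1{216m^3},\qquad p=c_0q.$$

We have $q\le1$ because $E\ge d$ and $M\le n/d$. For a uniformly random $\omega\in\{\pm1\}^{d'}$, define the instance as follows.

| Option | Probability | Utility to participant 1 | Utility to participant 2 |
|---|---|---|---|
| $a$ | $1-p-1/(4m)$ | $\delta$ | $0$ |
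| $b$ | $1/(4m)$ | $0$ | $2\delta$ |
| $z_\ell$ | $p/d'$ | $2\delta+\omega_\ell\Delta$ | $-1$ |

Any further participants have $\theta_i=0$. Condition (A2) holds.

**Rare options are costly.** Call an episode *forced* if some decision offers only rare options. In an unforced episode, a plan without rare options has $\Phi\le3\delta J=1/2$. A plan with a rare option has $D_2\ge1$, and hence regret at least $1/2$.

Let $F_\ell$ count the forced episodes whose menu contains $z_\ell$. An episode is forced with probability at most $Jp^K$. Given the positions of its rare options, their labels are uniform. Hence

$$\mathbb EF_\ell\le E\cdot Jp^K\cdot m/d'\le3m^2c_0^2\max\{1,M/T\}.\tag{5}$$

**Rare options matter.** Since $m\ge3$, we can fix two menu positions such that every decision contains a position other than these two. An *$\ell$-test* is the menu with $z_\ell$ in the first position, $b$ in the second, and $a$ elsewhere. Its probability $\pi$ does not depend on $\ell$. Since $\nu(a)\ge1-1/(2m)$, we have $\pi\ge p/(8md')$.

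In an $\ell$-test, the plans avoiding $z_\ell$ are of two kinds.

- Choosing $a$ everywhere gives $(D_1,D_2)=(\delta+\omega_\ell\Delta,\,2\delta)$, so $\Phi=2\delta$.
- Choosing $b$ once gives $(D_1,D_2)=(2\delta+\omega_\ell\Delta,\,0)$, so $\Phi=2\delta+\omega_\ell\Delta$.

Thus choosing $a$ everywhere costs $\Delta$ if $\omega_\ell=-1$, and every other choice costs at least $\Delta$ if $\omega_\ell=1$.

**Information.** Condition on $\omega$ and on all menus. Let $\mathrm{TV}_\ell$ be the total variation distance between the laws of the interaction under $\omega$ and under $\omega$ with coordinate $\ell$ flipped. Let $v_\ell$ be the conditional expected number of rounds in unforced episodes whose plan contains $z_\ell$. A plan contains at most $J$ rare types, so

$$\sum_\ell\mathbb Ev_\ell\le2J\bar R\le m\bar R.$$

The flip affects only rounds whose plan contains $z_\ell$. In those it shifts one Gaussian mean by at most $2J\Delta\le M^{-1/2}$. The chain rule for relative entropy and Pinsker's inequality give

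$$\mathrm{TV}_\ell^2\le\min\Big\{1,\frac{v_\ell+TF_\ell}M\Big\}\le\frac{v_\ell}M+F_\ell\min\{1,T/M\},$$

where the last step uses that $F_\ell$ is a nonnegative integer. By (5),

$$\frac1{d'}\sum_\ell\mathbb E\,\mathrm{TV}_\ell^2\le\frac{3m\bar R}{dM}+3m^2c_0^2.\tag{6}$$

**Combining.** Let $G_\ell\sim\mathrm{Bin}(E,\pi)$ count the $\ell$-tests. Since $qE/d\ge1$, its mean satisfies $E\pi\ge c_0/(8m)$. Hence

$$\mathbb EG_\ell^2\le(E\pi)^2+E\pi\le(9m/c_0)(E\pi)^2.$$

In each round of an $\ell$-test, the error probabilities under the two values of $\omega_\ell$ sum to at least $1-\mathrm{TV}_\ell$. By Cauchy–Schwarz and (6),

$$\bar R\ge\frac{\Delta T}2\sum_\ell\mathbb E\big[G_\ell(1-\mathrm{TV}_\ell)\big]\ge\frac{\Delta n\pi d'}2\Bigg[1-\Big(\frac{27m^2\bar R}{c_0dM}+\frac18\Big)^{1/2}\Bigg].$$

If $\bar R\ge c_0dM/(216m^2)$, we are done. Otherwise the bracket is at least $1/2$, and

$$\bar R\ge\frac{\Delta np}{32m}\ge\frac{c_0}{192m^2}\cdot\frac{nq}{\sqrt M}.$$

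It remains to check that $nq\ge dM^{3/2}$. If the first term of (1) is the maximum, this follows from $q\ge(dM/n)^{1/K}$. If the second is, it follows from $q\ge(d/E)^{1/K}$. Thus $\bar R\ge cm^{-5}dM$, and some $\omega$ has at least this regret. □

### B.4 Proof of Theorem 2

**Construction.** Let $d=768mJ^4+1$. Choose $2^m$ unit vectors $v_o\in\mathbb R^{d-1}$ with pairwise inner products of magnitude at most $1/(16J^2)$. These exist: by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^m\exp(-3m/2)<1$.

Give half of the indices $o$ the sign $y_o=1$ and the rest $y_o=-1$. Let $\nu$ be uniform on the features $(v_o,y_o)/\sqrt2$. For a set $X$ of indices, write $y(X)=\sum_{o\in X}y_o$. Call a plan *balanced* if its signs sum to zero.

Create one participant for each ordered pair $(X,Z)$ of disjoint $J$-sets of indices. Then $N\le2^{2Jm}\le\exp(m^2)$. Put

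$$w_{XZ}=\sum_{o\in Z}v_o-\sum_{o\in X}v_o,\qquad c_X=1+\frac{\mathbf 1\{y(X)\ne0\}}{8J},\qquad n_0=16n^{2/3},\qquad\Delta=\frac1{8Jm\sqrt{n_0}}.$$

Note that $2J\Delta\le1/(32J)$. Participant $(X,Z)$ values option $o$ at

$$c_X\frac{w_{XZ}^\top v_o}{\|w_{XZ}\|^2}+\omega_{XZ}\,\Delta\,\operatorname{sgn}(y(Z))\,y_o,\qquad\omega_{XZ}\in\{0,1\}.$$

Since $\|w_{XZ}\|^2\ge2J-1/4$ and $J\ge2$, the corresponding $\theta$ has norm below one, so (A2) holds. Only the bits $\omega$ are unknown. With $\kappa=(K-1)^J$, draw them independently with odds $\mathbb P(1)/\mathbb P(0)=1/(6\kappa)$.

**The objective.** Suppose the menu has distinct options and plan $x$ selects the set $X$. A *rival* of $X$ is the set selected by one of the $\kappa$ plans that differ from $x$ in every decision. We claim that

$$\Phi(x)=c_X+\Delta\max_{Z\text{ rival}}\omega_{XZ}\operatorname{sgn}(y(Z))\big(y(Z)-y(X)\big).\tag{7}$$

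Write $\Phi(x)=\max_{i,z}(U_i(z)-U_i(x))$. The pairs in which $z$ selects a rival $Z$ and $i=(X,Z)$ give the terms of (7). Each is at least $1-1/(32J)$.

For any other pair, let $i=(X',Z')$ and let $z$ select $Z$. The vectors $\mathbf 1_{Z'}-\mathbf 1_{X'}$ and $\mathbf 1_Z-\mathbf 1_X$ are distinct, have entries in $\{0,\pm1\}$, and have at most $2J$ nonzero entries each. Their inner product is therefore at most $2J-1$. The cross terms between distinct $v_o$ add at most $1/4$. So

$$U_i(z)-U_i(x)\le\Big(1+\frac1{8J}\Big)\frac{2J-3/4}{2J-1/4}+2J\Delta\le1-\frac3{32J}.$$

This proves (7).

**Typical menus.** Call a menu *regular* if its options are distinct, fewer than $J/2$ decisions have only positive signs, and fewer than $J/2$ have only negative signs. A regular menu has at least two balanced plans. By (7), every unbalanced plan on it has regret at least $1/(16J)$.

Each of the two sign conditions fails with probability at most $\exp(-m/16)$. For $K=2$ this is Hoeffding's inequality. For $K\ge3$ it follows from the union bound $2^J2^{-m/2}\le2^{-m/6}$. Thus, for $C$ large enough,

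$$\mathbb P(\text{irregular})\le m^22^{-m}+2\exp(-m/16)\le1/(4n).$$

Call a regular menu *good* if the sum $y_{\rm all}$ of all its signs is nonzero. Since $\mathbb P(y_{\rm all}=0)\le m^{-1/2}\le1/4$, a menu is good with probability at least $1/2$.

**Information.** Let $Y_t$ be the sum of the signs played in round $t$, and let $n_{\rm inf}$ count the rounds with $Y_t\ne0$. Then

$$\mathbb En_{\rm inf}\le16J\bar R+1/4.$$

If $\mathbb En_{\rm inf}>n_0/8$, then $\bar R\ge n^{2/3}/(16J)$ and we are done. Otherwise $\mathbb P(n_{\rm inf}>n_0)\le1/8$.

The likelihood factorizes over participants, so the bits remain independent under the posterior. For $i=(X,Z)$, write $\sigma_i=\operatorname{sgn}(y(Z))$. The log-likelihood ratio of $\omega_i$ before round $t$ is

$$\Lambda_{i,t}=\sum_{s<t}\Big(\Delta\sigma_iY_s\eta_{i,s}+\big(\omega_i-\tfrac12\big)\Delta^2\sigma_i^2Y_s^2\Big).$$

Over the first $\lfloor n_0\rfloor$ rounds with $Y_s\ne0$, we have $\sum\Delta^2Y_s^2\le1/(64m^2)$. Over those rounds the drift has magnitude below $1/2$. By the exponential maximal inequality, the martingale part ever exceeds $1/2$ in magnitude with probability at most $2\exp(-8m^2)$. Summed over participants, this is below $1/8$.

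Hence, in each round, with probability at least $1/4$ the menu is good and $\max_i|\Lambda_{i,t}|\le1$. This event is determined by what the coordinator has seen. On it, each bit equals one with posterior probability between $1/(18\kappa)$ and $1/(2\kappa)$.

**Combining.** On that event, suppose a balanced plan selecting $X$ is played. The average of $y(Z)$ over its rivals is $y_{\rm all}/(K-1)$. Since $|y_{\rm all}|\ge1$ and $|y(Z)|\le J$, at least $\kappa/m$ rivals have $y(Z)\ne0$. With posterior probability at least

$$1-\exp(-1/(18m))\ge1/(36m),$$

one of their bits equals one, and then $\Phi\ge1+\Delta$ by (7).

Independently, with probability at least $1/2$, all $\kappa$ bits of a fixed second balanced plan vanish, and that plan has $\Phi=1$. So the posterior expected regret is at least $\Delta/(72m)$. An unbalanced plan costs more than this. Therefore

$$\bar R\ge\frac{n\Delta}{288m}\ge c\,n^{2/3}/m^3.\qquad\square$$

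### B.5 Proof of Theorem 3

Use the instance of Appendix B.3 with one rare option $z$, now with

$$\delta=1/6,\qquad\omega=1,\qquad\Delta=1/100,\qquad p=E^{-1/K}/(4K).$$

Take $\theta_3=-z$. The three preference vectors are then linearly independent, and $\Phi$ is unchanged.

Let $n_y$ count the plays of $y\in\{a,b,z\}$ before round $t$. The confidence width of $y$ is $w_y=\beta_t/\sqrt{\lambda+n_y}$. Write $u_{iy}$ for its utility to participant $i$ and $\hat u_{iy}$ for the ridge estimate.

Choose a large constant $e_0>T_0$ with $\beta_{e_0}^2\ge\lambda$, and then a large $E_0$. Each of the following events has probability at least $0.9$, uniformly in $E\ge E_0$ and $T$.

1. *After episode $e_0$, $|\hat u_{iy}-u_{iy}|\le w_y/2$ for all $i,y$.* Index the noise by the successive plays of each option. By the law of the iterated logarithm, each of the nine noise sequences satisfies $\max_{s\le t}s^{-1/2}|\eta_1+\dots+\eta_s|=o(\beta_t)$ almost surely. The ridge bias adds at most $\sqrt\lambda$ on this scale.
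2. *After episode $e_0$, $w_a,w_b\le10^{-3}$.* The all-$a$ and all-$b$ menus each have probability at least $(4K)^{-K}$. Hoeffding's inequality and a union bound over episodes give $n_a,n_b\ge c_Kt$ for some $c_K>0$.
3. *Option $z$ is absent from the first $e_0$ menus, and no menu consists entirely of $z$.* This fails with probability at most $e_0Kp+Ep^K$.
4. *At least $Ep/(32K)$ test menus occur after episode $e_0$.* Each episode is a test with probability at least $p/(8K)$, and $Ep\to\infty$.

Work on the intersection, which has probability at least $0.6$, and consider rounds after episode $e_0$. By event 1, each confidence bound lies on the correct side of the true utility, at distance between $w_y/2$ and $3w_y/2$.

Any menu containing $z$ also contains some $y\in\{a,b\}$. For this $y$ we have $S(y)\le\Phi(y)\le1/2$, while participant 2 gives

$$S(z)\ge1-\tfrac32(w_y+w_z).$$

So $z$ is played only when $w_z\ge1/4$, that is, when $\lambda+n_z\le16\beta_t^2$. Since $\beta_t$ increases and $n_z=0$ at the end of episode $e_0$, we always have $\lambda+n_z\le16\beta_t^2+1$. Thus $w_z\ge1/5$ throughout.

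Participant 1's favorite is therefore permanently undervalued by at least $1/10$. On a test menu,

$$S(b)\le\max\Big\{\frac13+\Delta-\frac1{10},\ \frac16\Big\}<\frac14,\qquad S(a)\ge\frac13-\frac32(w_a+w_b)>\frac14.$$

So the optimal option $a$ is never played on these menus, and each of their rounds costs at least $\Delta$. By event 4,

$$R\ge0.6\,\Delta\,T\,\frac{Ep}{32K}\ge c_1TE^{1-1/K}.\qquad\square$$
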